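# Convergence in measure and almost everywhere of explicit extragradient algorithms for aggregative equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The explicit extragradient algorithms of Rehman, Kumam, Cho and Yordsorn converge weakly. In a market with a continuum of firms, this controls averages but not the strategies of individual firms. We study these algorithms on solvable pseudomonotone Lipschitz-type equilibrium problems in $L^2$ of a probability space. The firms have finite-dimensional convex strategy sets and convex costs, and they interact smoothly through $d$ linear aggregates.

For every finite $d$, the iterates converge in measure, and they converge in norm under square-integrable capacity bounds. For scalar strategies they converge almost everywhere when $d\le2$, and this bound is sharp. In a class of smooth convex problems with $d=3$ and strategies in $[0,1]$, the iterates started at $1$ converge in norm to $0$ for a generic problem, while almost every firm oscillates between $0$ and $1$ forever. For scalar strategies and any finite $d$, we recover almost everywhere convergence when the firms' types are discrete or have a density and, for potential bifunctions, when they do not concentrate near hyperplanes.

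**MSC:** 47J25; 47H05; 65K15; 28A20; 91A07

**Keywords:** Equilibrium problem; Extragradient method; Aggregative game; Almost everywhere convergence; Nash–Cournot model

## 1 Introduction

The equilibrium problem (shortly, *EP*) of Muu, Blum and Oettli [1, 2] contains convex minimization, variational inequalities and Nash games. Korpelevich's extragradient method [3] was carried over to it in [4]. Later work replaced the second constraint set by a half-space [5, 6] and removed the need to know the Lipschitz-type constants [7]. Rehman, Kumam, Cho and Yordsorn [8] combined these devices with inertia in the sense of [9]. They proved weak convergence in Hilbert space and tested their algorithms on Nash–Cournot markets.

For methods of this family, weak convergence need not be strong. Counterexamples are known for gradient flows [10], proximal points [11], alternating projections [12] and, recently, FISTA [13]. Strong convergence is usually obtained by assuming strong pseudomonotonicity or by changing the algorithm [6, 7].

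On the other hand, market models have a special structure. Constraints and costs are individual, and firms interact only through a few totals. The Hilbert space is infinite-dimensional when there are infinitely many types of firms, as in the aggregative games of [14]. Weak convergence then says that the average output of each fixed group of firms converges. One would like to know whether the firms themselves settle down.

The closest earlier results concern norm convergence. Projection methods for a lattice cone and an affine subspace of finite codimension converge in norm in codimension one, and in higher codimension under additional hypotheses [15–17]. Visintin's theorem [18] turns weak convergence into $L^1$ convergence when the limit is pointwise an extreme point, but it does not cover firms that are indifferent among many strategies. Almost everywhere convergence is classical for certain linear iterations [19, 20]. We know of no corresponding result for extragradient methods.

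This paper proves the following under Assumption 2.1, where $d$ is the number of aggregates and the parameter range is that of [8].

1. For every $d$, the iterates converge in measure. Under square-integrable capacity bounds they converge in norm (Theorem 3.1). Neither strict convexity nor uniqueness of the solution is needed.
2. For scalar strategies, almost every firm converges if $d\le2$. The same holds for every $d$ if the types are discrete or have a density (Theorem 4.1), or if the bifunction is a difference of potentials and the types satisfy a non-concentration condition (Theorem 4.2).
3. For scalar strategies and $d=3$, almost every firm may diverge although the sequence converges in norm. This is generic in an explicit class of smooth convex problems (Theorem 5.1).

Section 2 collects definitions and known results. Section 3 treats convergence in measure, Sect. 4 almost everywhere convergence, and Sect. 5 divergence. Section 6 applies the results to Nash–Cournot models.

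## 2 Preliminaries

Let $(\Omega,\Sigma,\mathbb P)$ be a complete probability space, whose points are called *firms*, and let $\mathbb H=L^2(\Omega;\mathbb R^m)$. We write $\|\cdot\|$ for its norm, $|\cdot|$ for Euclidean norms, $N_C$ for the normal cone, and $[t]_+=\max\{t,0\}$.

**Definition 2.1** For $C\subset\mathbb H$ and $f:\mathbb H\times\mathbb H\to\mathbb R$, let $EP(f,C)$ be the set of $p\in C$ with $f(p,y)\ge0$ for all $y\in C$. The bifunction $f$ is

(i) *pseudomonotone on $C$* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$;

(ii) *of Lipschitz type* if there are $c_1,c_2>0$ such that
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in\mathbb H.$$

**Assumption 2.1** The problem has the form
$$C=\{x\in\mathbb H:x(\omega)\in K(\omega)\text{ a.e.}\},\qquad f(x,y)=h(Ax,Ay)+J(y)-J(x),$$
$$Ax=\int a(\omega)x(\omega)\,d\mathbb P,\qquad J(x)=\int c(\omega,x(\omega))\,d\mathbb P,$$
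where $a\in L^2(\Omega;\mathbb R^{d\times m})$ and the following hold.

($A_1$) $K$ is a measurable multifunction with nonempty closed convex values.

($A_2$) $c(\omega,\xi)$ is measurable in $\omega$ and convex in $\xi$, and $|c(\omega,\xi)|\le c_0(\omega)+L_0|\xi|^2$ for some $c_0\in L^1$ and $L_0\ge0$.

($A_3$) $h$ is continuous, $h(s,s)=0$, $h(s,\cdot)$ is convex and differentiable, and $\nabla_2h$ is continuous.

($A_4$) $f$ is pseudomonotone on $C$ and of Lipschitz type, and $EP(f,C)\neq\emptyset$.

We call $a(\omega)$ the *type* of the firm $\omega$. Since $A$ has finite rank and $J$ is convex and continuous, $f(\cdot,y)$ is weakly sequentially upper semicontinuous.

We use the standard facts on measurable multifunctions and selections in [21, Chap. 14]. The next lemma follows from the interchange theorem [21, Theorem 14.60].

**Lemma 2.1** *Let $g,x\in\mathbb H$. Then $g\in\partial J(x)$ if and only if $g(\omega)\in\partial c(\omega,x(\omega))$ a.e. For $x\in C$, we have $g\in N_C(x)$ if and only if $g(\omega)\in N_{K(\omega)}(x(\omega))$ a.e. Moreover, $x$ minimizes $J+\langle g,\cdot\rangle$ on $C$ if and only if $x(\omega)$ minimizes $c(\omega,\cdot)+\langle g(\omega),\cdot\rangle$ on $K(\omega)$ a.e.*

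**Lemma 2.2** ([22, Lemma 2.47]) *Let $F\subset\mathbb H$ be nonempty. If $\|z_n-q\|$ converges for every $q\in F$ and all weak sequential cluster points of $\{z_n\}$ lie in $F$, then $\{z_n\}$ converges weakly to a point of $F$.*

**Lemma 2.3** ([18]) *Let $v_n\rightharpoonup0$ in $L^1(\Omega;\mathbb R^m)$. Suppose that, for a.e. $\omega$, all $v_n(\omega)$ lie in a closed convex set of which $0$ is an extreme point. Then $v_n\to0$ in $L^1$.*

**Lemma 2.4** ([23, Theorem 2.12]) *If $\nu$ is a finite Borel measure on $\mathbb R^d$, then $\liminf_{r\downarrow0}r^{-d}\nu(B(b,r))>0$ for $\nu$-a.e. $b$.*

## 3 Convergence in measure for a class of pseudomonotone *EP*

**Algorithm 1** (Explicit extragradient algorithm [7, 8])

*Initialization:* Choose $x_{-1},x_0\in\mathbb H$, $\lambda_0>0$ and parameters
$$0\le\alpha_n\le\alpha<\sqrt5-2,\qquad0<\mu<\bar\mu:=\frac{1-4\alpha-\alpha^2}{(1-\alpha)^2}.$$

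*Step 1:* Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and
$$y_n=\arg\min\{\lambda_nf(w_n,y)+\tfrac12\|w_n-y\|^2:y\in C\}.$$

*Step 2:* Take $\upsilon_n\in\partial_2f(w_n,y_n)$ such that $\bar\upsilon_n:=w_n-\lambda_n\upsilon_n-y_n\in N_C(y_n)$, and let $H_n=\{y:\langle\bar\upsilon_n,y-y_n\rangle\le0\}$. With $D_n=H_n$ or $D_n=C$, put
$$x_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\tfrac12\|w_n-y\|^2:y\in D_n\}.$$

*Step 3:* Put $\rho_n=\|w_n-y_n\|^2+\|x_{n+1}-y_n\|^2$ and
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\rho_n}{2[f(w_n,x_{n+1})-f(w_n,y_n)-f(y_n,x_{n+1})]_+}\Big\},$$
with $\lambda_{n+1}=\lambda_n$ if the denominator vanishes.

*Remark 3.1* The choice $D_n=H_n$ gives the two algorithms of [8], with and without inertia. The choice $D_n=C$, $\alpha=0$ gives the algorithm of [7]. We omit the stopping test. Our choice of $\upsilon_n$ ensures $C\subset H_n$. The step-sizes are nonincreasing and at least $\min\{\lambda_0,\mu/(2\max\{c_1,c_2\})\}$.

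We use the weights of Attouch and Cabot [24],
$$t_n=1+\sum_{k>n}\alpha_{n+1}\cdots\alpha_k\in\Big[1,\frac1{1-\alpha}\Big],$$
and put
$$\kappa_n=\alpha_nt_n,\quad\tau_n=\lambda_nt_n,\quad\Delta_n=x_n-x_{n-1},\quad z_n=x_n+\kappa_n\Delta_n.$$
Then $t_n=1+\kappa_{n+1}$, so
$$z_n=t_nw_n-\kappa_{n+1}x_n,\qquad z_{n+1}=t_nx_{n+1}-\kappa_{n+1}x_n.\tag1$$
Finally, let $\chi=\alpha(1+\alpha)/(1-\alpha)$ and $\beta_n=(1+\kappa_n)(\chi-\kappa_n)\|\Delta_n\|^2\ge0$.

**Lemma 3.1** *Let $\epsilon_0=(\bar\mu-\mu)/2$. There is $n_0$ such that, for all $n\ge n_0$ and $v\in C$,*
$$\|z_{n+1}-v\|^2+\beta_{n+1}+\epsilon_0\rho_n\le\|z_n-v\|^2+\beta_n+2\tau_nf(y_n,v).\tag2$$
*If $\{\lambda_n\}$ is constant, one can take $n_0=0$.*

*Proof* Let $\mu_n=\mu\lambda_n/\lambda_{n+1}\to\mu$, and choose $n_0$ so that $\mu_n\le\bar\mu-\epsilon_0$ for $n\ge n_0$. As in [8], the optimality of $x_{n+1}$, the inclusion $x_{n+1}\in H_n$ and Step 3 give, respectively,
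$$\begin{aligned}
\lambda_n\{f(y_n,v)-f(y_n,x_{n+1})\}&\ge\langle w_n-x_{n+1},v-x_{n+1}\rangle,\\
\lambda_n\{f(w_n,x_{n+1})-f(w_n,y_n)\}&\ge\langle w_n-y_n,x_{n+1}-y_n\rangle,\\
\lambda_n\{f(w_n,y_n)+f(y_n,x_{n+1})-f(w_n,x_{n+1})\}&\ge-\mu_n\rho_n/2.
\end{aligned}$$
Adding them yields
$$\|x_{n+1}-v\|^2\le\|w_n-v\|^2-(1-\mu_n)\rho_n+2\lambda_nf(y_n,v).\tag3$$
By (1),
$$\begin{aligned}\|z_{n+1}-v\|^2-\|z_n-v\|^2={}&t_n\big(\|x_{n+1}-v\|^2-\|w_n-v\|^2\big)\\&+t_n\kappa_{n+1}\big(\|\Delta_{n+1}\|^2-\alpha_n^2\|\Delta_n\|^2\big).\end{aligned}\tag4$$
Since $\Delta_{n+1}=(x_{n+1}-w_n)+\alpha_n\Delta_n$, convexity of the squared norm gives
$$\|\Delta_{n+1}\|^2\le\frac{2\rho_n}{1-\alpha}+\alpha_n\|\Delta_n\|^2.\tag5$$
As $1-\bar\mu=2\chi/(1-\alpha)$, it follows that
$$(1-\mu_n)\rho_n\ge\epsilon_0\rho_n+\chi(\|\Delta_{n+1}\|^2-\alpha_n\|\Delta_n\|^2).$$
Hence the right-hand side of (4) is at most
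$$2\tau_nf(y_n,v)-\epsilon_0\rho_n-\beta_{n+1}+\kappa_n(\chi-\kappa_n+\alpha_n)\|\Delta_n\|^2.$$
The last term is at most $\beta_n$, because $\kappa_n(1+\alpha_n)\le\chi$. □

Part (ii) of the next lemma is the conclusion of [8]. Part (iii) says that the weak convergence is uniform in the directions of the solution set. The same observation underlies the classical theorem on Fejér sequences whose target set has an interior point [22, Chap. 5].

**Lemma 3.2** *Under Assumption 2.1, the following hold.*

(i) *The sequences $\Delta_n$, $w_n-y_n$, $x_{n+1}-y_n$, $z_n-y_n$ and $z_{n+1}-z_n$ have square-summable norms. In particular, they tend to zero a.e.*

(ii) *The sequences $x_n,w_n,y_n,z_n$ converge weakly to a point $p\in EP(f,C)$.*

(iii) $\sup\{\langle z_n-p,q-p\rangle:q\in EP(f,C)\}\to0$.

*Proof* For $q\in EP(f,C)$ we have $f(y_n,q)\le0$. By (2), $V_n(q)=\|z_n-q\|^2+\beta_n$ is nonincreasing for $n\ge n_0$, and $\sum\rho_n<\infty$. Then (5) gives $\sum\|\Delta_n\|^2<\infty$, and (i) follows.

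Now (2) implies $\liminf f(y_n,v)\ge0$ for each $v\in C$. Thus weak cluster points are solutions, and Lemma 2.2 gives (ii).

Finally,
$$V_n(q)=V_n(p)-2\langle z_n-p,q-p\rangle+\|q-p\|^2.$$
For $n\ge n_0$, the inequality $V_n(q)\ge\lim_kV_k(q)$ therefore reads
$$2\langle z_n-p,q-p\rangle\le V_n(p)-\lim_kV_k(p).$$
This proves (iii). □

Put $u^*=\nabla_2h(Ap,Ap)$, and define the net cost and the set of best replies by
$$\hat c(\omega,\xi)=c(\omega,\xi)-c(\omega,p(\omega))+\langle u^*,a(\omega)(\xi-p(\omega))\rangle,\qquad Z(\omega)=\arg\min_{K(\omega)}\hat c(\omega,\cdot).$$

**Lemma 3.3** *For a.e. $\omega$, the set $Z(\omega)$ contains $p(\omega)$ and all cluster points of $\{y_n(\omega)\}$ in $\mathbb R^m$. If $q\in\mathbb H$, $q(\omega)\in Z(\omega)$ a.e. and $Aq=Ap$, then $q\in EP(f,C)$.*

*Proof* The point $p$ minimizes $f(p,\cdot)$ on $C$, hence also $J+\langle A^*u^*,\cdot\rangle$. Lemma 2.1 gives $p(\omega)\in Z(\omega)$.

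Similarly, $y_n(\omega)$ minimizes $c(\omega,\cdot)+\langle\ell_n(\omega),\cdot\rangle$ on $K(\omega)$, where
$$\ell_n=A^*\nabla_2h(Aw_n,Ay_n)+(y_n-w_n)/\lambda_n\to A^*u^*\quad\text{a.e.}$$
Passing to the limit proves the assertion about cluster points.

For $q$ as stated and $y\in C$, convexity gives $f(q,y)\ge\langle u^*,A(y-q)\rangle+J(y)-J(q)\ge0$. □

We can now prove the first main result.

**Theorem 3.1** *Under Assumption 2.1, the sequences $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ of Algorithm 1 converge to $p$ in $L^r$ for every $1\le r<2$, and hence in measure. If $\omega\mapsto\sup\{|\xi|:\xi\in K(\omega)\}$ belongs to $L^2$, they converge strongly in $\mathbb H$.*

*Proof* We show that every subsequence of $\{y_n\}$ has a further subsequence converging to $p$ in $L^1$. Subsequences are not relabeled. Let
$$W(\omega)=\{\xi:|\xi|\le1,\ p(\omega)\pm\xi\in Z(\omega)\}.$$
The set $\mathcal W$ of measurable selections of $W$ is convex, symmetric and weakly compact. Choose $v_n\in\mathcal W$ with
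$$\langle y_n(\omega)-p(\omega),v_n(\omega)\rangle=e_n(\omega):=\max_{\xi\in W(\omega)}\langle y_n(\omega)-p(\omega),\xi\rangle\ge0.$$
We may assume that $v_n\rightharpoonup\bar v\in\mathcal W$. The symmetric convex set $A\mathcal W\subset\mathbb R^d$ is a neighborhood of $0$ in its span. So, for large $n$, we can write $A(v_n-\bar v)=\varepsilon_nAv_n'$ with $v_n'\in\mathcal W$, $\varepsilon_n\in[0,1]$ and $\varepsilon_n\to0$. By Lemma 3.3,
$$q_n=p+\tfrac13(v_n-\bar v-\varepsilon_nv_n')\in EP(f,C).$$
Since $\|q_n-p\|\le1$, Lemma 3.2 shows that
$$\int e_n\,d\mathbb P=3\langle y_n-p,q_n-p\rangle+\langle y_n-p,\bar v\rangle+\varepsilon_n\langle y_n-p,v_n'\rangle$$
has nonpositive upper limit. We may thus assume that $e_n\to0$ a.e.

By Lemma 3.3, for a.e. $\omega$ all cluster points of $y_n(\omega)-p(\omega)$ now lie in
$$Z_0(\omega)=(Z(\omega)-p(\omega))\cap W(\omega)^\perp.$$
The origin is an extreme point of this closed convex set. Indeed, if $\pm\xi\in Z_0(\omega)$, then a positive multiple of $\xi$ lies in $W(\omega)$, so $\xi=0$.

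Let $\tilde y_n(\omega)$ be the projection of $y_n(\omega)-p(\omega)$ onto $Z_0(\omega)$. For each $L>0$, compactness gives
$$|y_n-p-\tilde y_n|\,\mathbf 1_{\{|y_n-p|\le L\}}\to0\quad\text{a.e.}$$
Also $|y_n-p-\tilde y_n|\le|y_n-p|$, which is bounded in $L^2$. Hence $y_n-p-\tilde y_n\to0$ in $L^1$. Therefore $\tilde y_n\rightharpoonup0$ in $L^1$, and Lemma 2.3 gives $y_n\to p$ in $L^1$.

Convergence in $L^r$ follows by interpolation. Under the capacity bound, dominated convergence gives $\|y_n-p\|\to0$. Lemma 3.2(i) transfers these conclusions to $x_n$ and $w_n$. □

## 4 Almost everywhere convergence for scalar strategies

In this section $m=1$, so that $a(\omega)\in\mathbb R^d$ and $Z(\omega)$ is an interval. The optimality condition of Step 2 is
$$w_n-x_{n+1}=\lambda_n(A^*u_n+g_n)+\nu_n,$$
where $u_n=\nabla_2h(Ay_n,Ax_{n+1})\to u^*$, $g_n\in\partial J(x_{n+1})$ and $\nu_n\in N_{D_n}(x_{n+1})$. If $D_n=H_n$, then $\nu_n$ is a nonnegative multiple of $\bar\upsilon_n$, so it lies in $N_C(y_n)$. Define
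$$S_n=\sum_{k<n}\tau_k(u^*-u_k)\in\mathbb R^d,\qquad r_n=-\tau_n(g_n+\langle a,u^*\rangle)-t_n\nu_n,\qquad\zeta_n=z_n-p.$$
Then $S_{n+1}-S_n\to0$, $\zeta_n\to0$ in $L^1$, and (1) gives
$$\zeta_{n+1}-\zeta_n=\langle a,S_{n+1}-S_n\rangle+r_n.\tag6$$

If $Z(\omega)$ has nonempty interior, its points minimize $\hat c(\omega,\cdot)$ on all of $\mathbb R$. At almost every such firm, Lemma 2.1 gives
$$r_n\ge0\ \text{ if }\ y_n,x_{n+1}<\sup Z,\qquad r_n\le0\ \text{ if }\ y_n,x_{n+1}>\inf Z.\tag7$$

If almost everywhere convergence fails, then, after replacing $(x,a)$ by $(-x,-a)$ if necessary, $\limsup\zeta_n>0$ on a set of positive measure. The hypotheses of both theorems below are invariant under this replacement.

**Lemma 4.1** *Suppose that $\mathbb P(\limsup\zeta_n>0)>0$. There are $\varepsilon>0$, $n_1\in\mathbb N$ and a set $R$ of positive measure such that the following hold at every point of $R$.*

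(i) *$[p,p+4\varepsilon]\subset Z$. For $n\ge n_1$, the numbers $|z_n-y_n|$, $|z_n-x_{n+1}|$ and $|z_{n+1}-z_n|$ are less than $\varepsilon/4$.*

(ii) *For integers $t\ge s\ge n_1$,*
$$\zeta_t\ge\min\Big\{\zeta_s+\langle a,S_t-S_s\rangle,\ 2\varepsilon+\min_{s\le k\le t}\langle a,S_t-S_k\rangle\Big\}.\tag8$$

(iii) *There are arbitrarily late intervals $[s,t]$, called crossings, with $\zeta_t-\zeta_s\ge\varepsilon$ and*
$$\varepsilon/2\le\zeta_k\le\zeta_t\le3\varepsilon,\qquad\zeta_k-\zeta_s=\langle a,S_k-S_s\rangle\qquad(s\le k\le t).$$

*Proof* Almost everywhere, $\zeta_n$ has a subsequence tending to $0$, and its increments tend to $0$. Hence every real number between $\liminf z_n$ and $\limsup z_n$ is a cluster point of $y_n$, and so belongs to $Z$. Choose $\varepsilon$ with $\mathbb P(\limsup\zeta_n>4\varepsilon)>0$. Egorov's theorem gives a subset $R$ of this event on which (i) holds. We remove from $R$ the exceptional null sets met so far.

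Let $k\ge n_1$. By (7), $r_k\ge0$ if $\zeta_k\le3\varepsilon$, and $r_k=0$ if $\varepsilon/2\le\zeta_k\le3\varepsilon$.

If $\zeta_k\le3\varepsilon$ for all $s\le k<t$, summing (6) gives the first bound in (8). Otherwise let $k<t$ be the last index with $\zeta_k>3\varepsilon$. Then $\zeta_{k+1}>2\varepsilon$, and summing from $k+1$ gives the second bound.

For (iii), start at any late index at which $\zeta_n\le\varepsilon$. Let $t$ be the first later index with $\zeta_t\ge2\varepsilon$, and let $s<t$ be the last index with $\zeta_s\le\varepsilon$. The assertions follow from (i) and (6). □

**Theorem 4.1** *Let Assumption 2.1 hold with $m=1$. Suppose that $\Omega$ is a countable union of measurable sets, on each of which either*

(a) *$a$ takes values in a linear subspace of dimension at most two, or*

(b) *the distribution of $a$ is absolutely continuous with respect to Lebesgue measure on an affine subspace.*

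*Then $x_n$, $w_n$ and $y_n$ converge to $p$ almost everywhere. In particular, this holds whenever $d\le2$.*

*Proof* Suppose not, and take $R$ from Lemma 4.1. We may replace $R$ by any subset of positive measure, so assume that (a) or (b) holds on $R$. Let $\Lambda$ be the support of the distribution of $a$ on $R$, and let $V$ be its span.

After shrinking $R$, we can find $\omega_0\in R$ such that $a(\omega_0)$ is interior, relative to $V$, to the convex cone generated by $\Lambda$. In case (a), if $\{0\}$ or some open ray carries positive mass, restrict $R$ to the corresponding firms. Otherwise $V$ is a plane, and the boundary of the cone lies in two rays and is null. In case (b), almost every type is in the relative interior of $\operatorname{conv}\Lambda$, and hence in that of the cone.

Consequently, there is $\theta>0$ such that
$$\langle a(\omega_0),\xi\rangle\le-\theta|\xi|\quad\text{for all }\xi\in\Lambda^\circ:=\{\xi\in V:\langle b,\xi\rangle\le0\ \ \forall b\in\Lambda\}.\tag9$$
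Replace $S_n$ by its projection onto $V$. This does not change $\langle a,S_n\rangle$ at $\omega_0$ or at almost any point of $R$.

We claim the following. *If $s_j\to\infty$, $s_j\le l_j$, $|S_k-S_{s_j}|\le L$ for $s_j\le k\le l_j$, and $S_{l_j}-S_{s_j}\to\xi$, then $\xi\in\Lambda^\circ$.*

Suppose that $\langle b,\xi\rangle>0$ for some $b\in\Lambda$. Let $k_j$ maximize $\langle b,S_k\rangle$ on $[s_j,l_j]$. For each $\eta>0$, the set $R\cap\{|a-b|\le\eta\}$ has positive measure. On this set, (8) gives, for large $j$,
$$\zeta_{k_j}\ge\min\{\zeta_{s_j}+\tfrac12\langle b,\xi\rangle-\eta L,\ 2\varepsilon-2\eta L\}.$$
For small $\eta$, this contradicts $\zeta_n\to0$ in measure. The claim follows.

Now take crossings $[s_j,l_j]$ of $\omega_0$ with $s_j\to\infty$, and fix $L>3\varepsilon/\theta$. Suppose that $|S_k-S_{s_j}|$ exceeds $L$ on infinitely many of them. Stop each of these at the first such index. Since $S_{n+1}-S_n\to0$, the claim yields $\xi\in\Lambda^\circ$ with $|\xi|=L$ and $\langle a(\omega_0),\xi\rangle\ge-3\varepsilon$. This contradicts (9).

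Otherwise the claim applies to the whole crossings and yields $\xi\in\Lambda^\circ$ with $\langle a(\omega_0),\xi\rangle\ge\varepsilon$. This also contradicts (9). □

Theorem 4.1 leaves out types spread along the curved boundary of a cone, such as $(1,\theta,\theta^2)$. For potential bifunctions, the next theorem covers these too if their distribution is not too singular. Its proof tests earlier steps against a later iterate, as in the theory of self-contracted curves [25].

*Remark 4.1* If $f(x,y)=\varphi(y)-\varphi(x)$, then $\lambda_n=\lambda_0$. Moreover, $y_n$ satisfies the optimality condition of Step 2, so $x_{n+1}=y_n$. Algorithm 1 is then the inertial proximal method.

**Theorem 4.2** *Let Assumption 2.1 hold with $m=1$ and $h(s,s')=\Phi(s')-\Phi(s)$. Suppose that there are $L_1,\delta>0$ such that*
$$\mathbb P(|\langle a,\xi\rangle|\le r)\le L_1r^\delta\quad\text{for all }r>0\text{ and }|\xi|=1.\tag{10}$$
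*Then $x_n$, $w_n$ and $y_n$ converge to $p$ almost everywhere.*

*Proof* Put $\varphi=\Phi\circ A+J$. Suppose that the conclusion fails, and take $R$ from Lemma 4.1.

*Step 1: a weighted estimate.* For $n\ge1$, optimality gives
$$\lambda_0(\varphi(x_{n+1})-\varphi(x_n))\le\langle\alpha_n\Delta_n-\Delta_{n+1},\Delta_{n+1}\rangle\le\tfrac12\|\Delta_n\|^2-\tfrac12\|\Delta_{n+1}\|^2.$$
So $\lambda_0(\varphi(x_n)-\varphi(p))+\frac12\|\Delta_n\|^2$ is nonincreasing. It is summable by (2) and Lemma 3.2. Hence $\varphi(y_n)-\varphi(p)=O(1/n)$.

Almost everywhere, $-r_k/\tau_k$ is a subgradient at $y_k$ of the restriction of $\hat c$ to $K$. This restriction is nonnegative and vanishes at $p$. Thus, for $v\in C$,
$$F_k(v):=\tau_k\hat c(\cdot,v)+r_k(v-y_k)\ge0.$$
In particular, $F_k(p)=r_k(p-y_k)\ge0$. It follows that $F_k(v)\ge r_k(v-p)$, and so $F_k(v)\ge[r_k]_+[v-p]_+$.

Convexity of $\Phi$ gives
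$$\langle u_k-u^*,A(v-y_k)\rangle\le\Phi(Av)-\Phi(Ap)-\langle u^*,A(v-p)\rangle.$$
Together with (6), this implies
$$\int F_k(v)\,d\mathbb P\le\langle z_{k+1}-z_k,v-y_k\rangle+\tau_k(\varphi(v)-\varphi(p)).$$
The sum of the inner products over $k<n$ equals
$$\tfrac12\|z_0-v\|^2-\tfrac12\|z_n-v\|^2+\sum_{k<n}\big\langle z_{k+1}-z_k,\tfrac12(z_k+z_{k+1})-y_k\big\rangle,$$
which is bounded uniformly in $n$ and in bounded $v$. Let $M_n=\sum_{k<n}[r_k]_+$. Taking $v=p$ and $v=y_n$, we obtain
$$\sum_k\int r_k(p-y_k)\,d\mathbb P<\infty,\qquad\sup_n\int M_n[y_n-p]_+\,d\mathbb P<\infty.\tag{11}$$

*Step 2: few firms are far above $p$ at any one time.* On $R$, the inequality $r_k<0$ forces $y_k\ge p+4\varepsilon$. By (11), $\sum_k[-r_k]_+\in L^1(R)$. Hence, by (6),
$$M_n+\langle a,S_n\rangle\quad\text{converges in }L^1(R).\tag{12}$$
By (10), $\xi\mapsto\int_R|\langle a,\xi\rangle|\,d\mathbb P$ is a norm on $\mathbb R^d$.

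Let $\sigma_n=\int_RM_n\,d\mathbb P$. If $\sigma_n$ were bounded, then $M_n$ would converge a.e. on $R$ and in $L^1(R)$, and $S_n$ would converge by (12). Then $\zeta_n$ would converge a.e. on $R$, which is false. So $\sigma_n\uparrow\infty$. From (12) we also obtain a constant $L$ with
$$|S_n-S_k|\le L(|\sigma_n-\sigma_k|+1),\qquad\sigma_n\le L(|S_n|+1).\tag{13}$$

Put $\gamma=1+1/(2d)$ and fix $\theta\in(1/\gamma,1)$. Let $k_j$ be the first index with $\sigma_{k_j}\ge2^j$. If $M_{k_j}\le2^{\theta j}$, then
$$|\langle a,S_{k_j}\rangle|\le2^{\theta j+1}\quad\text{or}\quad|M_{k_j}+\langle a,S_{k_j}\rangle|\ge2^{\theta j}.$$
By (10), (12) and (13), these events have measure $O(2^{-(1-\theta)\delta j})$ and $O(2^{-\theta j})$ in $R$. The Borel–Cantelli lemma and the monotonicity of $M_n$ give a set $R'\subset R$ of positive measure on which $M_n\ge\sigma_n^\theta/2$ for all $n$ beyond a fixed index. By (11) and Lemma 4.1(i),
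$$\mathbb P(R'\cap\{\zeta_n\ge\varepsilon/2\})=O(\sigma_n^{-\theta}).\tag{14}$$

Where $\inf Z<p$, (7) and (11) show that $M_n$ is a.e. bounded. Thus $p=\inf Z$ a.e. on $R'$, and the first paragraph of the proof of Lemma 4.1 gives $\liminf\zeta_n\ge0$ there. Shrinking $R'$, we may assume that $\zeta_n\ge-\varepsilon/4$ on $R'$ beyond a fixed index.

*Step 3: a crossing carries too many firms with it.* Let $l_i$ be the first index with $\sigma_{l_i}\ge i^\gamma$. Since $\gamma\theta>1$, (14) and the Borel–Cantelli lemma show that, for a.e. $\omega_0\in R'$, we have $\zeta_{l_i}(\omega_0)<\varepsilon/2$ for all large $i$. By Lemma 2.4, we can choose such an $\omega_0$ and a constant $c'>0$ with
$$\mathbb P(R'\cap\{|a-a(\omega_0)|\le r\})\ge c'r^d\qquad(0<r\le1).$$
Each sufficiently late crossing $[s,t]$ of $\omega_0$ satisfies $l_i<s<t<l_{i+1}$ for some large $i$. By (13), the set $\{S_k:s\le k\le t\}$ has diameter at most $L'i^{\gamma-1}$, with $L'$ independent of the crossing.

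Consider a firm in $R'$ with $|a-a(\omega_0)|\le\varepsilon/(4L'i^{\gamma-1})$. It satisfies $\langle a,S_t-S_s\rangle\ge3\varepsilon/4$ and $\langle a,S_t-S_k\rangle\ge-\varepsilon/4$ for $s\le k\le t$. By (8), it has $\zeta_t\ge\varepsilon/2$. These firms have measure at least a constant times $i^{-(\gamma-1)d}=i^{-1/2}$. But (14) bounds their measure by $O(i^{-\gamma\theta})$, a contradiction. □

*Remark 4.2* By the Remez inequality, (10) holds for $a=(1,\theta,\dots,\theta^{d-1})$ whenever $\theta$ has a bounded density on $[0,1]$.

## 5 Almost everywhere divergence with three aggregates

Let $\Omega=[0,1]$ with Lebesgue measure, and let $m=1$, $K(\omega)=[0,1]$, $c=0$ and $x_{-1}=x_0\equiv1$. Fix any admissible parameters of Algorithm 1. Let $\mathcal X$ be the set of pairs $(a,\Phi)$ such that

- $a=\gamma\,(1,\theta,\theta^2)$ for measurable functions $\gamma:\Omega\to[0,\frac12]$ and $\theta:\Omega\to[0,1]$;
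- $\Phi:\mathbb R^3\to[0,\infty)$ is convex and differentiable, $\Phi(0)=0$, and $\nabla\Phi$ is $1$-Lipschitz.

With $L^2$ convergence for $a$ and locally uniform convergence for $\nabla\Phi$, the space $\mathcal X$ is completely metrizable. Note that $|a|\le1$. Put $\varphi=\Phi\circ A$, and fix one of the following settings:

(I) $f(x,y)=\varphi(y)-\varphi(x)$, with either choice of $D_n$;

(II) $f(x,y)=\langle\nabla\varphi(x),y-x\rangle$, with $D_n=C$ and $\lambda_0\le\mu$.

Setting (II) is Korpelevich's method with optional inertia.

In both settings, $f$ is monotone, Assumption 2.1 holds, and $f(x,y)\le\varphi(y)-\varphi(x)$. The solutions are the zeros of $\varphi$ in $C$. The step-sizes are constant, by Remark 4.1 in (I), and in (II) because the bracket in Step 3 is at most $\rho_n/2$. By Theorem 3.1, the iterates converge in norm to a solution $p=p(a,\Phi)$. By (2) with $v=0$ and by (5),
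$$\sum_n\|y_n-z_n\|^2\quad\text{is bounded uniformly on }\mathcal X.\tag{15}$$

We shall steer the iterates by adding successively weaker terms to $\Phi$. This device goes back to Baillon [10], and the comparison with a proximal sequence is in the spirit of Güler [11].

**Lemma 5.1** *Each iterate depends continuously on $(a,\Phi)$. If $(a_j,\Phi_j)\to(a,\Phi)$ and $q$ solves all the problems $(a_j,\Phi_j)$, then*
$$\limsup_j\|p(a_j,\Phi_j)-q\|\le\|p(a,\Phi)-q\|.$$

*Proof* In (II), both steps are projections of explicit expressions. In (I), monotonicity shows that proximal points $y,y'$ of $w,w'$ for $\varphi,\varphi'$ satisfy
$$\|y-y'\|\le\|w-w'\|+\lambda_0\|\nabla\varphi(y)-\nabla\varphi'(y)\|.$$
Continuity follows by induction.

By (2), $\|p(a_j,\Phi_j)-q\|^2\le\|z_N^j-q\|^2+\beta_N^j$ for every $N$, where the superscript refers to the $j$th problem. Let $j\to\infty$ and then $N\to\infty$. □

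**Lemma 5.2** *Let $(a,\Phi)\in\mathcal X$ with $\operatorname{Lip}\nabla\Phi<1$. Let $q\in C$, $g=A^*u$ and $q(s)=P_C(q-sg)$. Suppose that $\varphi(q(s))=0$ for $0\le s\le1$ and that $b:=\langle g,q(1)\rangle\ge0$. Put*
$$\Phi_\varepsilon=\Phi+\tfrac\varepsilon2[\langle u,\cdot\rangle-b]_+^2.$$
*Then $(a,\Phi_\varepsilon)\in\mathcal X$ for small $\varepsilon>0$, and*
$$\limsup_{\varepsilon\downarrow0}\|p(a,\Phi_\varepsilon)-q(1)\|\le\|p(a,\Phi)-q\|.$$

*Proof* Membership in $\mathcal X$ follows from $b\ge0$. Let $\varphi_\varepsilon=\Phi_\varepsilon\circ A$. Since $P_C$ is pointwise truncation, $q(s')=P_C(q(s)-(s'-s)g)$ for $s'\ge s\ge0$, and $\langle g,q(s)\rangle$ is continuous and nonincreasing.

Fix $N$ and put $s_N=0$. By the intermediate value theorem, there are $s_{n+1}\in[s_n,1]$ such that
$$s_{n+1}-s_n=\tau_n\varepsilon\big(\langle g,q(s_{n+1})\rangle-b\big)\qquad(n\ge N).$$
Let $v_n=q(s_n)$. Since $\tau_n\ge\lambda_0$, we have $\langle g,v_n\rangle\to b$. The projection inequality gives $\|v_n-q(1)\|^2\le\langle g,v_n\rangle-b$, so $v_n\to q(1)$.

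The gradient of $\varphi$ vanishes along the path. Hence $v_{n+1}=P_C(v_n-\tau_n\nabla\varphi_\varepsilon(v_{n+1}))$, and so
$$\tau_n\big(\varphi_\varepsilon(v_{n+1})-\varphi_\varepsilon(y)\big)\le\langle v_n-v_{n+1},v_{n+1}-y\rangle,\quad\forall y\in C.\tag{16}$$
Taking $y=v_n$ and using $\varphi_\varepsilon(q)=O(\varepsilon)$, we get $\sum\|v_{n+1}-v_n\|^2=O(\varepsilon)$.

Run the algorithm for $(a,\Phi_\varepsilon)$. Inequality (2) with $v=v_{n+1}$ and inequality (16) with $y=y_n$ give
$$\|z_{n+1}-v_{n+1}\|^2+\beta_{n+1}\le\|z_n-v_n\|^2+\beta_n+2\langle v_{n+1}-v_n,y_n-z_n\rangle.$$
Summing, and using (15) and the Cauchy–Schwarz inequality, we obtain
$$\|p(a,\Phi_\varepsilon)-q(1)\|^2\le\|z_N-q\|^2+\beta_N+O(\sqrt\varepsilon).$$
Let $\varepsilon\downarrow0$, using Lemma 5.1, and then let $N\to\infty$. □

Call $a$ *simple* if $\gamma$ and $\theta$ take finitely many values, $\gamma>0$ and $\theta<1$. Simple maps are dense. The next lemma sends a wave of height one and very small norm through a group of identical firms.

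**Lemma 5.3** *Let $U\subset\mathcal X$ be open and contain $(a,\Phi)$ with $a$ simple. Let $B$ be a set of positive measure on which $(\gamma,\theta)=(\gamma_0,\theta_0)$ is constant. For $N\in\mathbb N$ and $\eta\in(0,1)$, there is $(a',\Phi')\in U$, with $a'=a$ outside $B$, whose iterates satisfy*
$$\mathbb P\Big(B\cap\Big\{\sup_{n\ge N}y_n\le1-\eta\Big\}\Big)<\eta\,\mathbb P(B).\tag{17}$$

*Proof* We modify the data finitely many times, keeping their names. Each modification is small enough to stay in $U$ and, after the first one, to preserve $\operatorname{Lip}\nabla\Phi<1$.

*Step 1: preparation.* For small $r>0$, replace $\Phi$ by $(1-r)\min_{|e|\le r}\Phi(\cdot-e)$. This convex function has a $(1-r)$-Lipschitz gradient and vanishes on the ball of radius $r$. It tends to $\Phi$, together with its gradient, as $r\downarrow0$.

Next choose a small set $G\subset B$ with $0<\mathbb P(G)<\eta\mathbb P(B)/3$, and set $a=0$ on $G$. Put $B'=B\setminus G$. The constants in $O(\cdot)$ below may depend on these choices and on $\eta$.

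Let $\delta>0$ be small, with $3\delta\le\min\{r,\delta^{2/3}\}$. Add to $\Phi(s)$ a small positive multiple of $[s_1-\delta^{2/3}]_+^2$, where $s_1$ is the first coordinate of $s$. All iterates equal $1$ on $G$ and are constant on each of the finitely many level sets of $a$. Their limit satisfies $\int_{\Omega\setminus G}\gamma p\,d\mathbb P\le\delta^{2/3}$. Hence $\|p-\mathbf 1_G\|=O(\delta^{2/3})$, and for small $\delta$,
$$\|p-\mathbf 1_G\|<\delta^{3/5}.\tag{18}$$

*Step 2: separating the types.* Let $\xi:B'\to(0,1)$ be uniformly distributed under the normalized measure of $B'$. Take $\varrho>0$ so small that $\theta_0+\varrho<1$ and no firm outside $B$ has $\theta\in(\theta_0,\theta_0+\varrho]$. Set
$$\theta=\theta_0+\varrho\,\xi^{1/\delta}\ \text{ on }B',\qquad\theta=1\ \text{ on }G.$$
On all of $\Omega$, write
$$\vartheta=\theta-\theta_0,\qquad X_T=2T\vartheta-T^2\vartheta^2=1-(T\vartheta-1)^2,\qquad T_k=\frac2\varrho\Big(1+\frac\delta2\Big)^k.$$
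On $G$, define $\gamma>0$ by
$$(\gamma/\gamma_0)X_{T_0}=-(1-\delta^{2/3}).$$
As $\varrho\downarrow0$, the new $a$ tends uniformly to the one of Step 1, and $\mathbf 1_G$ is eventually a solution. By Lemma 5.1, we can fix $\varrho$ so that (18) persists and $|a|\le\delta$ on $G$.

Put $\pi=\gamma/\gamma_0$, so that $\pi=1$ on $B'$. The range of $A^*$ consists of the products of $\pi$ with polynomials of degree at most two in $\vartheta$.

For $T\ge T_0$, the function $Q_T=[X_T]_+$ belongs to $C$ and vanishes outside $B'$. Direct integration gives, for $i=0,1,2$,
$$\int\vartheta^iQ_T\,d\mathbb P=\mathbb P(B')\,\delta\Big(\frac{T_0}T\Big)^\delta\frac{2^{i+2}\,T^{-i}}{(i+1+\delta)(i+2+\delta)}.$$
In particular,
$$\|Q_T\|^2\le\int Q_T\,d\mathbb P\le2\delta,\qquad\frac{2\int\vartheta Q_T\,d\mathbb P}{\int\vartheta^2Q_T\,d\mathbb P}=\frac{4+\delta}{2+\delta}\,T.\tag{19}$$
Let $\mathcal Q_k=\{\ell Q_T:0\le\ell\le1,\ T\ge T_k\}$. Since $\Phi$ vanishes on the ball of radius $3\delta$, the function $\varphi$ vanishes on $\mathcal Q_0$.

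*Step 3: creating the wave.* Apply Lemma 5.2 with $q=\mathbf 1_G$ and $g=-\pi X_{T_0}$. Here
$$q(s)=\big(1-s(1-\delta^{2/3})\big)\mathbf 1_G+sQ_{T_0},$$
so $|Aq(s)|\le3\delta$ and $\varphi(q(s))=0$. Also,
$$b=\delta^{2/3}(1-\delta^{2/3})\mathbb P(G)-\|Q_{T_0}\|^2\ge0$$
for small $\delta$. The added term vanishes on $\mathcal Q_0$, because $\langle g,\cdot\rangle\le0$ there. Since $\|q(1)-Q_{T_0}\|\le\delta^{2/3}$, we obtain the case $k=0$ of
$$\|p-Q_{T_k}\|<2\delta^{3/5},\qquad\varphi=0\ \text{ on }\mathcal Q_k.\tag{20}$$

*Step 4: moving the wave.* Suppose that (20) holds for $k$. Choose $n_k\ge N$ with
$$\|y_{n_k}-Q_{T_k}\|<2\delta^{3/5}.\tag{21}$$
By Lemma 5.1, all later modifications can be made so small that (21) persists. Take $q=Q_{T_k}$ and
$$g=\pi(X_{T_k}-X_{T_{k+1}})=(T_{k+1}-T_k)\,\pi\vartheta\big((T_k+T_{k+1})\vartheta-2\big).$$
Where $X_{T_k}\le0$, we have $g\ge0$ and $X_{T_{k+1}}\le0$. Therefore
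$$q(s)=\big[(1-s)X_{T_k}+sX_{T_{k+1}}\big]_+=\ell Q_T,$$
where $\ell T=(1-s)T_k+sT_{k+1}$ and $\ell T^2=(1-s)T_k^2+sT_{k+1}^2$. These equations give $T\ge T_k$ and $\ell\le1$, so $q(s)\in\mathcal Q_k$.

Since $T_k+T_{k+1}=\frac{4+\delta}{2+\delta}T_{k+1}$, (19) shows that $\langle g,Q_T\rangle$ has the sign of $T_{k+1}-T$. Thus $b=0$, and the added term vanishes on $\mathcal Q_{k+1}$. Lemma 5.2 gives (20) for $k+1$.

We stop after obtaining (21) for the first index $\bar k$ with $T_{\bar k}\ge T_0(3/\eta)^{1/\delta}$. Note that $\bar k=O(\delta^{-2})$.

*Step 5: counting the firms that were missed.* Let $E$ be the set of firms in $B'$ with $\eta/3\le\xi\le2^{-\delta}$ and $\sup_{n\ge N}y_n\le1-\eta$. On $E$ we have $T_0\vartheta\le1$ and $T_{\bar k}\vartheta\ge2$. Each firm in $E$ therefore satisfies $1\le T_k\vartheta\le1+\eta/2$ for at least $c_\eta/\delta$ indices $k\le\bar k$, where $c_\eta>0$ depends only on $\eta$. For these indices, $Q_{T_k}-y_{n_k}\ge\eta/2$. Summing the squares in (21) gives
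$$\mathbb P(E)\,\frac{c_\eta}\delta\,\frac{\eta^2}4\le4(\bar k+1)\delta^{6/5},$$
so $\mathbb P(E)=O(\delta^{1/5})$. The left-hand side of (17) is thus at most
$$\mathbb P(G)+\tfrac\eta3\mathbb P(B)+(1-2^{-\delta})+O(\delta^{1/5}).$$
This is less than $\eta\mathbb P(B)$ if $\delta$ was chosen small enough. □

**Theorem 5.1** *Fix admissible parameters and setting* (I) *or* (II). *For all $(a,\Phi)$ in a dense $G_\delta$ subset of $\mathcal X$, Algorithm 1 started at $x_{-1}=x_0\equiv1$ satisfies $\|x_n\|\to0$ and*
$$\liminf_{n\to\infty}x_n(\omega)=0,\qquad\limsup_{n\to\infty}x_n(\omega)=1\qquad\text{for a.e. }\omega.$$
*The same holds for $w_n$ and $y_n$. In particular, the last assertion of Theorem 4.1 fails for $d=3$.*

*Proof* Condition (17) is open in $\mathcal X$. Indeed, if it holds, it already holds for a maximum over finitely many $n$. That maximum depends continuously on the data in $L^2$, and $v\mapsto\mathbb P(B\cap\{v\le1-\eta\})$ is upper semicontinuous.

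For $N\ge2$, let $F_N=\{\sup_{n\ge N}y_n\le1-1/N\}$, and let $\mathcal U_N$ be the open set of data with $\mathbb P(F_N)<1/N$. We show that it is dense. In a given nonempty open set, choose data with $a$ simple, and let $B_1,\dots,B_l$ be its level sets of positive measure. Apply Lemma 5.3 to $B_1$ with $\eta=1/N$. Shrink the open set so that (17) holds throughout it, and approximate $a'$ on $B_1$ to make it simple again. Repeating this for $B_2,\dots,B_l$ gives a point of $\mathcal U_N$.

Let $\mathcal V_N$ be the open set of data with $\|y_n\|<1/N$ for some $n\ge N$. It is also dense: if $a$ is simple, replacing $\Phi(s)$ by $(1-\varepsilon)\Phi(s)+\varepsilon s_1^2/2$ makes $0$ the only solution.

By Baire's theorem, $\bigcap_N(\mathcal U_N\cap\mathcal V_N)$ is a dense $G_\delta$ set. For data in this set, the norm limit of $y_n$ is $0$. A subsequence then tends to $0$ a.e., so $\liminf y_n=0$ a.e. The sets $F_N$ increase and have measure less than $1/N$, so they are all null. Their union is $\{\limsup y_n<1\}$. Lemma 3.2(i) completes the proof. □

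*Remark 5.1* In setting (I), Theorem 4.2 shows that the divergent examples must violate (10). The same curve of types $\frac12(1,\theta,\theta^2)$, with $\theta$ uniformly distributed, gives almost everywhere convergence for every admissible $\Phi$.

## 6 Applications to Nash–Cournot models

### 6.1 The affine oligopolistic model

Let $m=1$ and $f(x,y)=\langle Px+Qy+q,y-x\rangle$, as in [8, Sect. 5.1]. Assume that $P,Q$ are bounded and self-adjoint, $0\preceq Q\preceq P$, and $P$ has finite rank. Let $C=\{x^{\min}\le x\le x^{\max}\}$ be a nonempty box with bounds in $L^2$.

Then $f$ is monotone and of Lipschitz type, and Assumption 2.1 holds with $d=\operatorname{rank}P$ and $c(\omega,\xi)=q(\omega)\xi$. The iterates converge in norm for every finite rank. They converge almost everywhere if $\operatorname{rank}P\le2$.

### 6.2 Electricity markets with a continuum of generating units

Let $d$ companies own the sets $\Omega_1,\dots,\Omega_d$ of a measurable partition of $\Omega$. The units have uniformly bounded output intervals satisfying ($A_1$) and costs satisfying ($A_2$). Company $i$ produces $s_i=\int_{\Omega_i}x\,d\mathbb P$, and the price is $\pi_0-\pi_1\sum_js_j$ with $\pi_1>0$. This is the continuum version of [8, Sect. 5.2].

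Writing the first-order conditions of the companies, we find that the Nash equilibria form $EP(f,C)$ for
$$h(s,s')=\sum_{i=1}^d\Big(\pi_1s_i+\pi_1\sum_js_j-\pi_0\Big)(s_i'-s_i),$$
where $a$ equals the $i$th coordinate vector on $\Omega_i$. The resulting bifunction is monotone and satisfies Assumption 2.1. By Theorems 3.1 and 4.1, the iterates converge in norm and the output of almost every unit converges, for any number of companies. This includes piecewise linear costs, for which the equilibrium set may be infinite-dimensional.

## 7 Conclusion

Under Assumption 2.1, the weak convergence of the explicit extragradient algorithms improves to convergence in measure, and to norm convergence under square-integrable capacity bounds. For scalar strategies, two is the largest number of aggregates that by itself guarantees convergence of almost every firm. With three aggregates, almost every firm may oscillate even for a smooth convex problem, while Theorems 4.1 and 4.2 give conditions on the types that exclude this for any finite number of aggregates.

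We have not treated almost everywhere convergence for vector strategies or norm convergence without capacity bounds. We do not know whether Theorem 4.2 extends to all pseudomonotone bifunctions satisfying Assumption 2.1.

## References

1. Muu, L.D., Oettli, W.: Convergence of an adaptive penalty scheme for finding constrained equilibria. Nonlinear Anal. **18**, 1159–1166 (1992)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Matecon **12**, 747–756 (1976)
4. Tran, D.Q., Dung, M.L., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
5. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
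6. Hieu, D.V.: Halpern subgradient extragradient method extended to equilibrium problems. Rev. R. Acad. Cienc. Exactas Fís. Nat., Ser. A Mat. **111**, 823–840 (2017)
7. Hieu, D.V., Quy, P.K., Vy, L.V.: Explicit iterative algorithms for solving equilibrium problems. Calcolo **56**, 11 (2019)
8. ur Rehman, H., Kumam, P., Cho, Y.J., Yordsorn, P.: Weak convergence of explicit extragradient algorithms for solving equilibirum problems. J. Inequal. Appl. **2019**, 282 (2019)
9. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
10. Baillon, J.-B.: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369–376 (1978)
11. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
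12. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
13. Bauschke, H.H., Tung, T.T.: FISTA converges only weakly. arXiv:2612.10287 (2026)
14. Jacquot, P., Wan, C.: Nonatomic aggregative games with infinitely many types. arXiv:1906.01986 (2019)
15. Bauschke, H.H., Borwein, J.M.: On the convergence of von Neumann's alternating projection algorithm for two sets. Set-Valued Anal. **1**, 185–212 (1993)
16. Borwein, J.M., Sims, B., Tam, M.K.: Norm convergence of realistic projection and reflection methods. Optimization **64**, 161–178 (2015)
17. Battistoni, F., Miglierina, E.: A note on the moment problem for codimension greater than 1. arXiv:2412.10162 (2024)
18. Visintin, A.: Strong convergence results related to strict convexity. Commun. Partial Differ. Equ. **9**, 439–466 (1984)
19. Burkholder, D.L., Chow, Y.S.: Iterates of conditional expectation operators. Proc. Am. Math. Soc. **12**, 490–495 (1961)
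20. Stein, E.M.: On the maximal ergodic theorem. Proc. Natl. Acad. Sci. USA **47**, 1894–1897 (1961)
21. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
22. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
23. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
24. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
25. Daniilidis, A., Ley, O., Sabourau, S.: Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. J. Math. Pures Appl. **94**, 183–199 (2010)
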